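# The Fragility of Log-Linear Learning: Synchrony, Trembles and Payoff-Based Implementation on Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a potential game with bounded action sets, log-linear learning at temperature $\tau$ loses only $O(\tau)$ of the optimal potential per player, however many players there are. Marden and Shamma showed that its synchronous and payoff-based variants, suitably tuned, have the same stochastically stable states. We show that they do not inherit this guarantee. For every large $n$ we construct an $n$-player potential game with bounded degree, bounded action sets and utilities in $[0,1]$, in which both variants lose a constant amount per player in the long run. This holds whenever the revision or exploration rate $\omega$ satisfies $\exp(-n^c)\le\omega\le e^{-1/\tau}\le n^{-C}$, for absolute constants $c,C>0$. In the same game and parameter range, ordinary log-linear learning suffers the same loss if one particular player trembles with probability $\omega$, or makes a particular payoff error of size $\omega$. Conversely, revision, exploration and trembling rates that are exponentially small in $n+1/\tau$ are always safe. The construction combines expander codes, probabilistically checkable proofs and a ratchet driven by the perturbation itself.

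## 1 Introduction

A common approach to distributed control is to design a potential game whose potential is the system objective, and then to let the agents learn. Log-linear learning [4] suits this purpose because its stationary distribution is a Gibbs distribution. With at most $q$ actions per player, the expected shortfall from the optimum is at most $\tau\log q$ per player. A designer can therefore choose $\tau$ without knowing the size of the system.

Log-linear learning requires agents to move one at a time and to know the payoffs of actions they did not play. Marden and Shamma [13] removed both requirements. In their variants each agent revises, or experiments, independently with probability $\omega=e^{-m/\tau}$. Using resistance trees [20], they proved that for large $m$ the stochastically stable states are the potential maximizers. That theorem fixes the game and lets $\tau\to0$, and its proof lets $m$ grow with the number of players.

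A designer needs to know whether $\tau$ and $\omega$ can be chosen before the size of the system. We ask this in a setting that looks favorable:

(i) Each player has a bounded number of actions.

(ii) Utilities lie in $[0,1]$.

(iii) Each player interacts with a bounded number of others.

Here a revision is disturbed by a neighbor with probability $O(\omega)$, so one might expect the loss per player to vanish with $\tau$ and $\omega$.

We prove that it need not. For every $m\ge1$ and all small $\tau$, both variants lose a fixed constant per player in some game satisfying (i)–(iii), with a number of players polynomial in $m/\tau$. The cause is a fragility of log-linear learning itself. In our $n$-player game, at temperatures of order $1/\log n$, one player who trembles with probability $\exp(-n^c)$ lowers the long-run potential by order $n$.

Earlier work shows that general revision processes can change the stochastically stable states [1]. So can a small payoff misperception, when (i) and (iii) are not imposed [5], and so can one deviant player under other uncoupled rules [18]. Our failure is invisible to stochastic stability: for $m>2$, each of our games selects its potential maximizers in the limit. The general perturbation bounds for log-linear learning [6, 11] lose a factor exponential in $n$. Exponential sensitivity is known for Markov chains on the hypercube with unrestricted rates [14]. To our knowledge it was not known that the loss per player could be this sensitive under (i)–(iii). For comparison, in two-strategy population games the small noise and large population limits commute [17].

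The idea is to make the players store a counter with exponentially many values, where only the value zero is efficient. As in a Brownian computer [3], noise moves the counter up and down. A ratchet [16] turns the perturbation into a tiny upward bias, which accumulates over the length of the counter. To prevent shortcuts, we keep the counter in two encoded registers that are erased in turn and checked by a proof of proximity. This device is taken from Hirahara and Ohsaka [8]. Their theorem concerns the existence of paths, and we must also make myopic random play follow them. The main new step is a bounded-degree design in which every configuration of errors below a linear threshold repairs itself in polynomial time.

Our games are artificial, their degree is a very large constant, and the results concern stationary behavior. We do not claim that natural applications behave in this way.

Section 2 describes the learning rules. Section 3 states the results and proves the converse bound. Section 4 constructs the game, and Section 5 analyzes a general perturbation of log-linear learning on it. Section 6 applies that analysis to the individual rules, and Section 7 concludes.

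## 2 Setup

There are $n\ge2$ players. Player $i$ has at most $q$ actions, where $q\ge2$, and a utility $U_i$ with values in $[0,1]$. A *move* is a change in one player's action. The game has *potential* $\phi$ if every move changes $\phi$ and the mover's utility by the same amount. It has *degree* at most $d$ if each utility depends on at most $d$ other players and each player affects at most $d$ other utilities. We write $[N]=\{1,\dots,N\}$.

### 2.1 Log-Linear Learning

In *log-linear learning*, a uniformly chosen player $i$ selects each action $a_i$ with probability proportional to $e^{U_i(a_i,a_{-i})/\tau}$. In *binary log-linear learning*, the chosen player draws a uniform trial action and applies this rule to the current and trial actions only. Let $P^0$ denote either transition matrix. Both are reversible with respect to $\mu(a)\propto e^{\phi(a)/\tau}$. The entropy of $\mu$ is at most $n\log q$, so

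$$\mathbb E_\mu\phi\ \ge\ \max\phi-\tau n\log q. \tag{1}$$

### 2.2 Variants

The first two rules below are those of [13, Sections 4.3 and 6].

(a) *Synchronous learning.* In each period, each player independently revises with probability $\omega$, applying the log-linear rule to the previous profile.

(b) *Payoff-based learning.* A player who did not experiment in the previous period experiments with probability $\omega$ by playing a uniform action. In the next period the player either keeps this action or returns to the earlier one, with log-linear probabilities computed from the two utilities actually received.

(c) *Learning with trembles.* This is log-linear learning, except that each player in a fixed set, when chosen, plays a uniform action with probability $\omega$.

**Lemma 2.1** *Let $4n\omega\le1$. Each of (a)–(c) induces a chain on action profiles of the form*

$$P=(1-\alpha)P^0+\alpha P^1,\qquad \omega/2\le\alpha\le2n\omega, \tag{2}$$

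*where $P^1$ changes $2+s$ or more actions with probability at most $(2n\omega)^s$. The long-run distribution of play is within $n\omega$ of the stationary distribution $\pi$ of $P$ in total variation.*

*Proof:* For (c), take $\alpha=\omega$. For (a), discard the periods without a revision, and let $P^1$ be a step conditioned on at least two revisions.

For (b), observe play only in periods without an experiment. These have frequency at least $1-n\omega$, and the observed profiles form a Markov chain. Discard its idle steps. Each remaining step spans a maximal block of consecutive periods containing experiments. A block with one experiment is a step of binary log-linear learning, and we let $P^1$ describe the other blocks. Order experiments by period and then by player. After any experiment, the block contains a further one with probability at most $2n\omega$. After the first, this probability is at least $\omega$.

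In all cases the timing of revisions and experiments is independent of the profile. Hence $\alpha$ is a constant, and discarding idle steps does not alter the stationary distribution. □

### 2.3 Background on Electrical Networks

A chain reversible with respect to weights $\mu$ is a network with conductances $\mu(a)P(a,a')$. We use the following standard facts [10].

- The effective conductance between a state $a$ and a set is $\mu(a)$ times the probability of reaching the set before returning to $a$.
- The effective conductance between two sets is at least the smallest conductance on a path joining them, divided by the length of the path.
- Observing the chain only on a subset preserves reversibility and effective conductances.
- A unit current sends at most one unit through any edge.

## 3 Efficiency in Large Populations

**Theorem 3.1** *There are constants $c,C,d,q>0$ with the following property. For every sufficiently large $n$ there is an $n$-player potential game with degree at most $d$, at most $q$ actions per player, utilities in $[0,1]$, and a distinguished player, such that whenever*

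$$\exp(-n^c)\ \le\ \omega\ \le\ e^{-1/\tau}\ \le\ n^{-C}, \tag{3}$$

*each of the following processes spends a long-run fraction at least $1-1/n$ of all periods at profiles with $\phi(a)\le\max\phi-cn$:*

*(a) synchronous learning with revision probability $\omega$;*

*(b) payoff-based learning with exploration rate $\omega$;*

*(c) learning with trembles of probability $\omega$, by the distinguished player alone or by any set containing that player;*

*(d) log-linear learning after $\omega g$ is added to the distinguished player's utility, where $g$ is a fixed $\{0,1\}$-valued function of five players' actions.*

The game does not depend on $\tau$, on $\omega$, or on the process. Taking $n=\lceil(m/\tau)^{1/c}\rceil$ gives the following statement, which should be compared with (1).

**Corollary 3.1** *Fix $m\ge1$ and set $\omega=e^{-m/\tau}$. For every sufficiently small $\tau$ there is a game of the above kind, with $\lceil(m/\tau)^{1/c}\rceil$ players, in which synchronous and payoff-based learning both have long-run expected loss at least $c/2$ per player.*

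The next result shows that, for (a)–(c), the lower limit in (3) has the right form up to the power of $n$. It also shows that for $m>2$ these rules select the potential maximizers of every fixed game as $\tau\to0$.

**Proposition 3.1** *There is an absolute constant $C'$ such that, in every potential game with at most $q$ actions per player and utilities in $[0,1]$, rules (a)–(c) satisfy $\mu/2\le\pi\le2\mu$ whenever $\omega\le q^{-C'n}e^{-2/\tau}$.*

*Proof:* Let $t>t'$ be consecutive values of $\pi/\mu$. Let $\mathcal S=\{\pi/\mu\ge t\}$, and let $\chi$ be the total $P^0$-conductance of the edges leaving $\mathcal S$. Stationarity gives

$$(1-\alpha)(t-t')\chi\ \le\ t'\sum_{a\notin\mathcal S,\ a'\in\mathcal S}\mu(a)\,\alpha P^1(a,a').$$

If $a$ and $a'$ differ in $s$ actions, then $\alpha P^1(a,a')\le(2n\omega)^{s/2}$. A shortest path from $a$ to $a'$ enters $\mathcal S$ through an edge of conductance at least $\mu(a)e^{-s/\tau}/(2qn)$. Each edge serves at most $(qn)^{2s}$ such pairs. Therefore

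$$\frac t{t'}-1\ \le\ 4qn\sum_{s\ge1}\Big((qn)^2e^{1/\tau}\sqrt{2n\omega}\Big)^s\ \le\ \frac{q^{-n}}2$$

for large $C'$. Since $\pi/\mu$ takes at most $q^n$ values, its maximum is at most twice its minimum. □

## 4 A Counterexample

### 4.1 Three Ingredients

The first ingredient is an expander code [19]. Set $\Delta=10^6$ and $\eta=10^{-3}$. By [12], $K_{\Delta,\Delta}$ is the base of an infinite tower of 2-lifts, each with second eigenvalue at most $2\sqrt\Delta$. Take two graphs in the tower, with $\ell$ and $N\ge\ell$ vertices, and identify the vertices of the larger one with $[N]$. By the expander mixing lemma,

$$\text{every set of at most }5\eta N\text{ vertices has average internal degree at most }\Delta/100. \tag{4}$$

Fix a binary linear code of length $\Delta$, rate at least $3/4$ and distance at least $\Delta/30$. It exists by the Gilbert–Varshamov bound. Consider the edge labelings of the smaller graph that show a codeword at every vertex. They form a linear code of dimension at least $\ell\Delta/4$, and we encode into it systematically.

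Let $K=2^\ell$, and let $M$ be a power of two with $4\le M<K$. For $0\le k\le K$, form a message with two *slots* of $\ell+1$ bits. Slot $s\in\{0,1\}$ holds the element of $\{k,k+1\}$ congruent to $s$ modulo 2. Encode this message and lift the labeling to the larger graph. The symbol $w^k_u$ consists of the $\Delta$ bits around vertex $u$ and a *tag*:

- *prize* if $k=0$;
- *foot* if $k\in\{M,2M,\dots,K\}$;
- *head* if $k\in\{M+1,2M+1,\dots\}$;
- *plain* otherwise.

For each message bit, designate one vertex whose symbol contains it. A *partial word* assigns a symbol or a blank to each vertex. It *violates* an edge if both endpoints are non-blank and they disagree on the tag or on that edge's bit.

**Lemma 4.1** *Suppose a partial word has $t$ blanks, violates $v$ edges, and has a set $U$ of at most $5\eta N$ non-blank symbols differing from $w^k$. Then $|U|\le50(t+v)$. If $t=0$ and $U\ne\emptyset$, correcting some single symbol reduces $v$. In particular, distinct words $w^k$ differ in more than $5\eta N$ places.*

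*Proof:* A wrong symbol disagrees with $w^k$ on at least $\Delta/30$ edges. Each of these is violated unless its other endpoint is blank or in $U$. By (4), $v\ge(\Delta/30-\Delta/100)|U|-\Delta t$, which gives the first claim. For the second, correct a vertex of $U$ with at most $\Delta/100$ neighbors in $U$. This repairs at least $\Delta/30-\Delta/100$ edges and breaks at most $\Delta/100$. □

The second ingredient certifies a step of the counter. For $1\le e\le K$, the *pair of $e$* consists of $w^{e-1}$ and $w^e$, with the even index listed first.

We use proofs of proximity [2, 7], in the form stated in [8, Theorem 4.7]. Fix a language of pairs $(x,y)$ in NP and a proximity parameter $\eta'>0$. For each $x$ there are polynomially many tests, each reading $O(1)$ bits of $y$ and of an auxiliary proof. If $(x,y)$ is in the language, a proof passing all tests is computable in polynomial time. If $y$ has relative distance more than $\eta'$ from every valid string, then every proof fails a constant fraction of the tests.

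**Lemma 4.2** *There are constants $b,\rho,C_0>0$ such that, for $N\ge\ell^{C_0}$, there is a Boolean circuit with input $e$ and at most $(b-1)N$ nodes, together with a family of tests on its nodes. Fan-in, fan-out, test size and the number of tests per node are bounded. Each $u\in[N]$ has its own output nodes, which spell two symbols, and:*

*(i) On input $e\in[K]$, all tests pass and the outputs spell the pair of $e$.*

*(ii) Any assignment of bits to the nodes that fails at most $\rho N$ tests spells the pair of some $e\in[K]$ at all but $\eta N$ places.*

*Proof:* Let $x$ describe the code on the smaller graph and the number $M$. Call $y$ valid if it lists the symbols of the pair of some $e$ on that graph. Take $\eta'=\eta/(4\Delta+8)$. A circuit of size polynomial in $\ell$ computes $y$ and its proof from $e$.

Repeat the list of tests so that it has between $N/2$ and $N$ entries. Give each entry, and each output place $u$, private copies of the bits it uses. Compute the copies of each bit along a path. As in [15], also join them by equality tests forming a bounded-degree multigraph of edge expansion at least one. The total size is $O(N)$.

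If $t$ tests fail, then at most $t$ copies differ from the majority value of their bit. The majority assignment thus fails a fraction at most $4t/N$ of the original tests. For small $\rho$, its string $y$ is within $\eta'$ of a valid one. The outputs are then wrong in at most $\eta N/2+t\le\eta N$ places. □

The third ingredient will prevent isolated erasures from becoming trapped. Given permutations $f_1,\dots,f_D$ of $[N]$, write $\Gamma(X)=\bigcup_r f_r(X)$. A *run* of a set is a maximal interval contained in it. Say that $X'$ *covers* $X$ if $\Gamma(X)\subseteq X'$ and every run of $X'$ not containing 1 contains at least two points of $\Gamma(X)$.

**Lemma 4.3** *There is $\gamma_0>0$ such that, for every $\gamma\le\gamma_0$, some constant $D$ and all large $N$, the permutations can be chosen so that:*

*(i) If $|X|,|Y|\ge\gamma N$, at least $\gamma N/2$ pairs $(u,r)$ have $u\in X$ and $f_r(u)\in Y$.*

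*(ii) There are no nonempty sets $X^0,X^1,X^2$ of size at most $\gamma N$ such that $X^1$ covers $X^0$ and $X^2$ covers $X^1$.*

*Proof:* Choose the permutations independently and uniformly, with $D\ge8/\gamma^2$. Two fixed sets of size at least $\gamma N/2$ are joined by no pair with probability at most $e^{-D\gamma^2N/4}=o(4^{-N})$. Removing joined pairs greedily gives (i).

For (ii), we first show that for a fixed nonempty $X$ with $|X|\le N/2$,

$$\Pr(\text{some set of size at most }t\text{ covers }X)\le(1280\,t/N)^{D|X|/6}. \tag{5}$$

List the point 1 and then reveal the $h=D|X|$ images one at a time, with multiplicity. Call an image a *hit* if it is within $4t/h$ of an earlier listed point.

Suppose a cover of size at most $t$ exists. Each image shares a run with another listed point, so the distances from the images to their nearest other listed points sum to at most $2t$. At least $h/2$ images therefore have a partner within $4t/h$. Each of these is a hit or is that close to a later hit. A hit is that close to at most two non-hits. So there are at least $h/6$ hits.

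While the images take at most $t$ distinct values, at most $10t$ positions would produce a hit. Each conditional hit probability is thus at most $20t/N$. A union bound over the $2^h$ possible sets of hits gives (5).

Now let $s=|X^0|$ and $t=|X^1|$, and take $\gamma_0$ small. Triples with $t\le\sqrt{sN}$ exist with probability at most

$$\sum_{s\le\gamma N}(eN/s)^s\big(1280\sqrt{s/N}\big)^{Ds/6}\le\sum_{s\le\gamma N}(es^2/N^2)^s=o(1).$$

Otherwise put $p=t/N$. Then $t>\sqrt N$, and $X^1$ has at most $Ds/2+1\le Dpt$ runs. Counting run boundaries, there are at most $p^{-4Dpt}(1+p^2)^{N+1}\le e^{Dt}$ such sets. By (5), each has a cover of size at most $\gamma N$ with probability at most $e^{-2Dt}$. The sum over $t>\sqrt N$ is $o(1)$. □

Fix $\gamma\le\min\{\gamma_0,\eta/200\}$ so small that any $6b\gamma N$ nodes meet at most $\rho N/2$ tests. Set $\theta=\min\{\gamma/3,\rho/2\}$.

### 4.2 The Game

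Place a path of $\ell+1$ *copy nodes* before the circuit, with the $i$th feeding the $i$th input node. Pad with constant nodes to a total of $bN$, numbered in topological order. The players are as follows.

- Two *registers* $A$ and $B$ of $N$ players each, whose actions are symbols or blanks. Their sets of blanks are $X^0$ and $Y^0$.
- Four rows of $N$ binary *guards*, identified with sets $X^1,X^2,Y^1,Y^2\subseteq[N]$.
- A *bridge* $S_1,\dots,S_{bN}$, with one player per node and actions 0, 1 or blank.
- A binary *selector* $\sigma$ and two binary *plungers* $p_1,p_2$. The distinguished player is $p_2$.
- A row of $N$ binary *claimants*, identified with a set $G\subseteq[N]$.

A register or bridge is *full* if it has no blanks and *empty* if it has only blanks. The *bridge constraints* are:

(B1) If $S_w$ is non-blank, then so are $S_{w-1}$ (for $w>1$) and the nodes feeding $w$, and $S_w$ has its prescribed value. Node 1 copies $\sigma$, and the other copy nodes copy their predecessors. Input node $i$, fed the value $s$, must equal bit $i$ of slot $s$ in each register that is non-blank at the designated vertex. All other nodes follow their gates.

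(B2) Each test whose nodes are all non-blank passes.

(B3) If $A_u$ and $B_u$ are both non-blank, then so is every $S_w$ with $b(u-1)<w\le bu$, and the output nodes of $u$ spell $(A_u,B_u)$.

(B4) If $p_i=1$, then $S_1$ is non-blank. If $A_N$ has tag foot and $B_N$ has tag head, then $p_1=p_2=1$.

The remaining constraints are below. Order and support apply to the sets $Y^i$ as well.

- *Code:* each edge is unviolated in each register.
- *Order $i$*, for $i=0,1,2$: if $u+1\in X^i$, then $u\in X^i$.
- *Support $i$*, for $i=1,2$: if $u\in X^{i-1}$, then $f_r(u)\in X^i$.
- *Exclusion:* if $u\in X^2$, then $f_r(u)\notin Y^2$.

Give the constraint types positive integer weights in the sequence

bridge, code, order 0, support 1, order 1, support 2, order 2, exclusion.

Choose each weight larger than the total weight of the earlier-type constraints involving any one player. Let $H$ be the total weight of violated constraints. A move then lowers $H$ if it reduces the number of violations of one type and creates none of a later type.

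Let $Z=\{u: A_u=w^0_u,\ B_u\text{ blank}\}$. Define

$$F=\tfrac\Delta4|G|+\Delta|G\setminus Z|-\#\{\text{edges inside }G\},\qquad V=\max\{2p_1p_2,\ v(A_N),\ v(B_N)\},$$

where $v$ is 0 on blanks and foot symbols and 1 otherwise. The term $F$ rewards the counter value zero, and $V$ is the ratchet. A move changes $F+V$ by at most $\kappa=3\Delta$, and changes $H$ by at most a constant $\kappa'\ge1$. Put $\theta'=\theta/\kappa'$, fix an integer $W\ge8(\kappa+5)/\theta'$, and define the *energy*

$$E=WH+F+V.$$

A move that lowers $H$ lowers $E$, and a move that raises $H$ raises $E$ by at least $W/2$.

The energy is a sum of bounded terms, each involving boundedly many players, and each player occurs in boundedly many terms. Let $U_i$ be a constant minus $1/L$ times the sum of the terms involving $i$. For a large constant $L\ge W$, utilities lie in $[0,1]$. The game has bounded degree and potential $\phi=-E/L$.

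Given $n$, take $N$ maximal with $(b+7)N+3\le n$, and then $\ell$ maximal with $\ell^{C_0}\le N$. Add one-action players to reach $n$. Thus $N=\Theta(n)$ and $\ell=n^{\Theta(1)}$. None of the constants depends on $M$.

Set $\epsilon=e^{-1/(L\tau)}$, and use $\epsilon^{E(a)}$ as the reversible weights. Two bounds follow directly from the definition of $P^0$. First, it raises $E$ by $s$ or more with probability at most $q\epsilon^s$. Second, if $a\to a'$ is a move and no third action of the mover has lower energy than both, then

$$\epsilon^{E(a)}P^0(a,a')\ \ge\ \epsilon^{\max\{E(a),E(a')\}}/(2qn). \tag{6}$$

### 4.3 Positions

Suppose $H(a)\le\theta N$. By Lemma 4.3(i) and the support constraints,

$$\min\{|X^2|,|Y^2|\}\le\gamma N,\qquad |X^0|\le|X^2|+\theta N,\qquad |Y^0|\le|Y^2|+\theta N. \tag{7}$$

Such a profile has *position* $k$, for $k$ even, if $|X^2|\le\gamma N$ and $A$ differs from $w^k$ in at most $2\eta N$ places, counting blanks. Odd positions are defined using $Y^2$ and $B$. There is at most one position of each parity. Let $\mathcal R$ be the set of profiles that have a position, and $\mathcal O$ the set with position 0.

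**Lemma 4.4** *(i) Every $a\notin\mathcal O$ has $E(a)\ge\min E+\theta N-1$.*

*(ii) Let $a$ have position $k$. If $a'$ differs from $a$ in at most $\theta N$ actions and $H(a')\le\theta N$, then $a'\in\mathcal R$, and all its positions are within one of $k$.*

*Proof:* (i) We have $F\ge-\Delta|Z|/4$. Taking $A=w^0$, with $B$ and the bridge empty and $G=[N]$, shows that $\min E\le1-\Delta N/4$. If $E(a)\le\theta N-\Delta N/4$, then $H\le\theta N$ and $|Z|\ge(1-\theta)N$. Since $Z\subseteq Y^0$, (7) gives $|X^2|\le\gamma N$. So $a\in\mathcal O$.

(ii) By symmetry let $k$ be even. By (7) and Lemma 4.1, in $a'$ the register $A$ has at most $3\gamma N$ blanks and differs from $w^k$ in at most $153\gamma N\le\eta N$ places. If $|X^2|\le\gamma N$ in $a'$, then $k$ is a position of $a'$.

If $|Y^2|\le\gamma N$ in $a'$, then $B$ has at most $2\gamma N$ blanks. So (B3) applies and holds at all but $6\gamma N$ places, and the bridge has at most $6b\gamma N$ blanks. Filling these arbitrarily gives an assignment that fails at most $\rho N$ tests. By Lemma 4.2, $(A,B)$ agrees with the pair of some $e$ at all but $2\eta N$ places. By Lemma 4.1, the even index of this pair is $k$. Its odd index $k\pm1$ is therefore a position of $a'$. By (7), at least one of the two cases occurs. □

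### 4.4 Perfect Profiles

Call $a\in\mathcal R$ *perfect* if $H=0$ and $G=\emptyset$. Then $E=V\le2$. Any move from a perfect profile to an imperfect one raises $E$ by at least 6.

The *rest profile* $z_k$ is the perfect profile in which one register holds $w^k$, the other register and the bridge are empty, and $\sigma=0$. For $k$ even, it has $A=w^k$, $X^1=X^2=\emptyset$ and $Y^1=Y^2=[N]$.

For $k$ even, the following *route* leads from $z_k$ to $z_{k+1}$. For $k$ odd, interchange the two registers and their guards.

1. Set $\sigma\equiv k+1\pmod 2$ and fill the bridge in increasing order.
2. If $w^k$ has tag foot, set $p_1=1$ and then $p_2=1$.
3. Write $w^{k+1}$ into $B$, empty $Y^1$, and empty $Y^2$, each in decreasing order.
4. Fill $X^2$, fill $X^1$, and erase $A$, each in increasing order.
5. Reset the plungers, erase the bridge in decreasing order, and set $\sigma=0$.

The route has length $O(n)$, stays perfect, and satisfies the hypothesis of (6) at each move.

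Let $J=K/M$. For $1\le j<J$, let $y_j^0,y_j^1,y_j^2$ be the profiles in step 2 of the route from $z_{jM}$ with zero, one and two plungers pressed. Their energies are $0,0,2$. The energy then stays at 2 until the plungers are reset, stays at 1 for about $M$ counter steps, and is 0 again at $z_{(j+1)M}$.

**Lemma 4.5** *Consider a path of perfect profiles starting at $z_k$.*

*(i) If it reaches position $k'$, it visits $z_i$ for every $i$ strictly between $k$ and $k'$.*

*(ii) If $k>jM$ with $j\ge1$, and it reaches a position at most $jM$, it visits a profile of energy 2.*

*(iii) If $k=jM$ with $j\ge1$, and it reaches a position above $jM$, it visits $y_j^2$.*

*Proof:* Take a perfect profile with even position $i$. The sets $X^0,X^1,X^2$ are initial segments of size at most $\gamma N$, each covered by the next. Lemma 4.3(ii) gives $X^0=\emptyset$, and Lemma 4.1 gives $A=w^i$. Odd positions are symmetric. If both registers are full, then so is the bridge, and by Lemmas 4.2 and 4.1 they hold the pair of some $e$. By (B1), they agree in slot $\sigma$.

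So every perfect profile $a$ has a full register, and we may define $e(a)$ as the content of slot $\sigma$ in any full register. Adjacent perfect profiles share a full register, because distinct codewords are far apart. Hence $e(a)$ changes only when $\sigma$ does. This requires an empty bridge and therefore, by (B3), an empty register. Such a move has some $z_i$ as an endpoint and exchanges $e=i$ with $e=i+1$. This proves (i).

For (ii), take the first profile having a full register of index at most $jM$. It shares a full register with its predecessor, so it holds both $w^{jM}$ and $w^{jM+1}$. Then (B4) gives $V=2$.

For (iii), the first profile having a full register of index above $jM$ likewise holds both words. The last change of $\sigma$ before it occurs at $z_{jM}$. The first symbol of $B$ written after that change is $B_N$, by the order constraints. By (B1), (B3) and (B4), the profile just before this move is $y_j^2$. □

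### 4.5 Self-Repair

Let $Q$ be the chain $P^0$ with all energy-raising moves suppressed. By Lemma 4.4(ii), it never leaves $\mathcal R$. Let $\mathcal O^+=\{a\in\mathcal O:G\ne\emptyset\}$.

**Lemma 4.6** *There is a constant $C_1$, independent of $M$, such that from any profile in $\mathcal R$, each of the following has probability at least $1-2^{-n}$:*

*(i) $Q$ reaches $\mathcal O^+\cup\{z_0,\dots,z_K\}$ within $n^{C_1}$ steps.*

*(ii) $Q$ reaches $\mathcal O^+\cup\{z_M,z_{2M},\dots,z_K\}$ within $M^2n^{C_1}$ steps.*

*Proof:* Call a profile *stuck* if no move lowers its energy. Fix an energy level, and let $\Omega$ be the set of stuck profiles of $\mathcal R$ at that level that lie outside the target. We construct a constant-energy path from each $a\in\Omega$ to a profile outside $\Omega$, so that few paths meet any profile. We treat (i) first.

*Step 1: the claimants.* We show that $G=\emptyset$. If $a\in\mathcal O$, this holds because $a\notin\mathcal O^+$. Otherwise $|Z|\le2\eta N$: at an even position $Z$ consists of wrong symbols of $A$, and at an odd position $Z\subseteq Y^0$. Removing a point of $G\setminus Z$ lowers $F$. If $\emptyset\ne G\subseteq Z$, then by (4) removing some point of $G$ lowers $F$. So $G=\emptyset$, and $F$ stays zero on the paths below.

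From now on assume that $a$ has an even position $k$. The odd case is symmetric.

*Step 2: the guards.* No support or exclusion constraint is violated, since removing its point $u$ would lower $H$. (Removing $u$ from $X^0$ means writing any symbol there.) Thus $\Gamma(X^0)\subseteq X^1$ and $\Gamma(X^1)\subseteq X^2$, and all three sets have size at most $\gamma N$.

Suppose $X^0\neq\emptyset$. By Lemma 4.3(ii), for $i=1$ or $i=2$ some run of $X^i$ avoids 1 and contains at most one point of $\Gamma(X^{i-1})$. Shrink this run from its two ends to that point, or to any point if there is none. These moves leave $E$ unchanged. Removing the last point would repair an order-$i$ constraint and break only support-$i$ constraints, so it would lower $H$. The path has therefore left $\Omega$.

*Step 3: erasure.* Suppose $X^0=\emptyset$. Then $A=w^k$, since otherwise Lemma 4.1 supplies a move that lowers $H$. Make the following moves:

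1. Empty $X^1$ and then $X^2$, always removing the largest point.
2. Fill $Y^2$, then $Y^1$, then $Y^0$, always adding the smallest missing point.
3. Reset the plungers, erase the bridge from its last non-blank node downward, and set $\sigma=0$.

No move creates a violation or raises $V$, and the sequence ends at $z_k$.

In Steps 2 and 3, stop the path at its first profile outside $\Omega$. Every move made then leaves $E$ unchanged, so it repairs no constraint.

*Step 4: congestion.* In Step 2 the path changes two intervals of one row. In Step 3 it changes one interval in each row, because reaching a gap would repair an order constraint or (B1). Each erased symbol of $B$ satisfied (B3), so it can be read from the bridge. Each erased bridge bit satisfied (B1), so it is determined by $\sigma$, $A$ and the earlier nodes.

The starting profile can therefore be recovered from any profile on its path together with $O(1)$ integers between 0 and $n$. So each profile lies on $n^{O(1)}$ paths, each of length $O(n)$.

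*Step 5: time.* The restriction $Q_\Omega$ of $Q$ to $\Omega$ is symmetric, with diagonal at least $1/q$. By (6), each move on a path has probability at least $1/(2qn)$. For a function $f$ vanishing outside $\Omega$, Cauchy–Schwarz along the paths gives

$$\|f\|^2\le n^{O(1)}\langle f,(I-Q_\Omega)f\rangle.$$

Hence $\|Q_\Omega\|\le1-n^{-O(1)}$. Since $|\Omega|\le q^n$, the expected time to leave $\Omega$ is $n^{O(1)}$ from every starting point.

At a profile that is not stuck, the next step lowers $E$ with probability at least $1/(2qn)$. There are $O(n)$ energy levels. So the expected hitting time of the target is $n^{O(1)}$, and repeated use of Markov's inequality gives (i).

For (ii), extend each path that reaches $z_k$ along the routes to the next positive multiple of $M$. The energy does not rise on this extension. Length and congestion each grow by a factor $O(M)$, and the same argument applies. □

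We now fix $M$ to be the least power of two that is at least $2n^{C_1}+4$. This completes the definition of the game.

## 5 Long-Run Behavior

**Theorem 5.1** *There is a constant $C_2$ such that the following holds for large $n$. Let $P=(1-\alpha)P^0+\alpha P^1$ be a chain on the profiles of the above game, with*

$$\epsilon\le n^{-C_2},\qquad 2^{-\ell/2}\le\alpha\le\epsilon^{W/2}.$$

*Suppose that:*

*(A1) From every profile and for every $s\ge0$, $P^1$ changes $2+s$ or more actions with probability at most $\epsilon^{sW/2}$.*

*(A2) For each $1\le j<J$, $P^1(y,y_j^2)\ge n^{-3}$ for some $y\in\{y_j^0,y_j^1\}$.*

*Then the stationary distribution of $P$ satisfies $\pi(\mathcal O)\le\epsilon^N$.*

We prove this through three claims. Throughout, $\mathrm{poly}$ denotes a factor $n^{O(1)}$ whose exponent does not depend on $C_2$. We choose $C_2$ last, so that every product $\mathrm{poly}\cdot\epsilon$ that occurs is small. Note that $\epsilon\ge\alpha\ge2^{-n}$.

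Let *station* 0 be the set $\mathcal O$, and for $1\le j\le J$ let station $j$ be the profile $z_{jM}$. An *excursion* starts at a station $j\ge1$ and ends on the next visit to any station. The *reference chain* is $P^0$ with the moves leaving $\mathcal R$ suppressed.

Over $M^2n^{C_1}$ steps from a profile in $\mathcal R$, both $P$ and the reference chain can be coupled to agree with $Q$ with probability at least $3/4$. By Lemma 4.6(ii), the time to reach a station or leave $\mathcal R$ therefore has a geometric tail on a polynomial scale. Fix $T=\mathrm{poly}$ so that this time exceeds $T/3$ with probability at most $\epsilon^{n^2}$.

Say that an excursion of $P$ *fails* if it lasts more than $T$ steps, or if its $P^1$-steps and its $H$-raising $P^0$-steps together make more than $\theta'N$ action changes. Until it fails, $H\le\theta N$. By Lemma 4.4(ii), it then stays in $\mathcal R$ and its position changes by at most one per step.

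**Claim 5.1** *An excursion fails with probability at most $\nu=3\epsilon^{W\theta'N/8}$.*

*Proof:* Put $\zeta=\epsilon^{W/8}$, and let $s$ be the number of changes counted in one step. A $P^0$-step raises $H$ with probability at most $q\zeta^4$, and $\alpha\le\zeta^4$. By (A1), from every profile,

$$\mathbb E\,\zeta^{-s}\le1+q\zeta^3+2\zeta^2\le1+3\zeta^2.$$

The count over $T$ steps thus exceeds $\theta'N$ with probability at most $(1+3\zeta^2)^T\zeta^{\theta'N}\le2\zeta^{\theta'N}$. Adding $\epsilon^{n^2}$ proves the claim. □

Let $c_{jl}$ be the probability that a reference excursion from station $j$ ends at station $l$, and put $c_{0j}=c_{j0}$. Stations $1,\dots,J$ have energy zero, so $c_{jl}=c_{lj}$. These are the conductances of the reference network reduced to the stations. Let $h_j$ be the voltage at station $j$ when a unit current flows from $J$ to 0, with $h_0=0$.

**Claim 5.2** *We have $1/2\le h_1\le\mathrm{poly}/\epsilon$, and for $1\le j<J$,*

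$$\frac{\epsilon^2}{\mathrm{poly}}\le c_{j,j+1}\le\mathrm{poly}\cdot\epsilon^2,\qquad \frac{\epsilon^{-2}}{\mathrm{poly}}\le h_{j+1}-h_j\le\mathrm{poly}\cdot\epsilon^{-2}.$$

*Proof:* Counting energy-raising moves over $T$ steps shows that a reference excursion

$$\begin{aligned}&\text{reaches }E\ge1\text{ with probability at most }\mathrm{poly}\cdot\epsilon,\\&\text{reaches }E\ge2\text{ with probability at most }\mathrm{poly}\cdot\epsilon^2,\\&\text{becomes imperfect with probability at most }\mathrm{poly}\cdot\epsilon^6.\end{aligned} \tag{8}$$

By Lemma 4.5(iii), $c_{j,j+1}\le\mathrm{poly}\cdot\epsilon^2$ for $j\ge1$. By Lemma 4.5(i), an excursion that skips a station becomes imperfect. Taking the geometric mean of this bound and the bound on excursion length gives

$$c_{il}\le\mathrm{poly}\cdot\epsilon^3e^{-|i-l|/\mathrm{poly}}\qquad(|i-l|\ge2). \tag{9}$$

The effective conductance between the stations up to $j$ and those above $j$ is $\sum_{i\le j<l}c_{il}$. The routes from $z_{jM}$ to $z_{(j+1)M}$, together with (6), show that it is at least $\epsilon^2/\mathrm{poly}$. For $j=0$ it is at least $\epsilon/\mathrm{poly}$, since those routes have $E\le1$. By (9), the same lower bounds hold for $c_{j,j+1}$.

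No edge carries more than unit current, so $|h_{j+1}-h_j|\le1/c_{j,j+1}$. By (9), the edges that skip a station then carry at most $\mathrm{poly}\cdot\epsilon\le1/2$ across each cut. Hence $c_{j,j+1}(h_{j+1}-h_j)\ge1/2$, and the claim follows. □

The next claim is the ratchet effect. For an excursion of $P$ from station $j$ to station $l$, let $\xi=h_l-h_j$. Set $\xi=0$ if the excursion fails. Then $|\xi|\le\mathrm{poly}\cdot\epsilon^{-2}$.

**Claim 5.3** *For $1\le j<J$, $\ \mathbb E\,\xi\ge\alpha\epsilon^{-2}/\mathrm{poly}$.*

*Proof:* Choose in advance, independently with probability $\alpha$, the times at which $P^1$ is used. Call these steps *kicks*. Let $\mathcal K$ be the event that there is a kick in the first $T$ steps. We bound three contributions.

*No kick.* Couple the excursion with a reference excursion that is independent of the kick times, and let $\xi^0$ be the increment of the latter. On $\mathcal K^c$ we have $\xi=\xi^0$ unless the excursion fails. Since $h$ is harmonic at $j$, $\mathbb E[\xi^0;\mathcal K^c]=0$. By Cauchy–Schwarz,

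$$\mathbb E[\xi;\mathcal K^c]\ \ge\ -\mathrm{poly}\cdot\epsilon^{-2}\sqrt\nu\ \ge\ -\alpha/\epsilon. \tag{10}$$

*A kick and a lower station.* If $j=1$, this contributes at least $-\alpha Th_1\ge-\mathrm{poly}\cdot\alpha/\epsilon$. Let $j\ge2$. The probability that the first $T$ steps contain a kick together with a second kick or an energy-raising $P^0$-step is at most $T^2\alpha(\alpha+q\epsilon)$.

In the remaining case there is a single kick and no other rise in energy. Before the kick the profile is perfect with energy zero, so its position is $jM$. Unless the excursion fails, its position after the kick is at least $jM-1$. Each possible continuation is at most as likely under $P$ as under $Q$.

By Lemma 4.6(i) and the choice of $M$, with probability at least $1-2^{-n}$ the chain $Q$ reaches a rest profile while its position still exceeds $(j-1)M$. Its energy is then at most 1. By Lemma 4.5(ii), it never reaches a lower station.

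The total probability of a kick and a lower station is therefore at most $\mathrm{poly}\cdot\alpha\epsilon$. For all $j$ we obtain

$$\mathbb E[\xi;\ \mathcal K,\ \xi<0]\ \ge\ -\mathrm{poly}\cdot\alpha/\epsilon. \tag{11}$$

*A kick and a higher station.* Let $y$ be as in (A2). The route from $z_{jM}$ to $y$ has energy zero. So a reference excursion reaches $y$ or another station with probability at least $1/\mathrm{poly}$. By (8), it reaches $y$ through perfect profiles within $T/3$ steps with probability at least $1/\mathrm{poly}$.

Next let $r$ be the probability that the reference chain, started at $y_j^2$, reaches station $j+1$ through perfect profiles before any other station. By Lemma 4.5(iii), (8) and the strong Markov property,

$$\epsilon^2/\mathrm{poly}\ \le\ c_{j,j+1}\ \le\ \mathrm{poly}\cdot\epsilon^2r+\mathrm{poly}\cdot\epsilon^6.$$

So $r\ge1/\mathrm{poly}$, and this remains true if at most $T/3$ steps are allowed.

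Join these two pieces by a single kick from $y$ to $y_j^2$. The resulting excursions do not fail, and their total probability is at least $(1-\alpha)^T\alpha n^{-3}/\mathrm{poly}$. By Claim 5.2,

$$\mathbb E[\xi;\ \mathcal K,\ \xi>0]\ \ge\ \alpha\epsilon^{-2}/\mathrm{poly}.$$

This exceeds the losses in (10) and (11) by a factor $1/(\mathrm{poly}\cdot\epsilon)$. □

*Proof of Theorem 5.1:* By Claim 5.3 and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$, there is $\lambda=\alpha\epsilon^2/\mathrm{poly}$ such that $\mathbb E\,e^{-\lambda\xi}\le1$ for all $1\le j<J$.

Follow the successive excursions, and consider the quantity $e^{-\lambda h_j}$ at the current station $j$. On a failure or a visit to $\mathcal O$, stop and give it the value 1. An excursion from $j<J$ raises its expectation by at most $\nu$. An excursion from $J$ raises it by at most $2\nu$, because

$$\lambda h_{J-T}\ \ge\ \alpha2^\ell/\mathrm{poly}\ \ge\ 2^{\ell/3}\ \ge\ \log(1/\nu).$$

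The initial value is at most $e^{-\lambda/2}\le1-\lambda/4$. Put $T'=\lfloor\lambda/(16\nu)\rfloor$. It follows that from any station $j\ge1$, the chain avoids $\mathcal O$ for $T'$ steps with probability at least $\lambda/8$.

Now start anywhere in $\mathcal O$. By (6), the chain empties $G$ by consecutive moves with probability at least $\epsilon^{(\kappa+1)N}$. These moves leave $H$ unchanged. The chain $Q$ keeps $G$ empty. So by Lemma 4.6(ii), $P$ then reaches a station $j\ge1$ in polynomial time with probability at least $1/4$.

Hence, for some $t_0=\mathrm{poly}$, from every profile of $\mathcal O$ the chain avoids $\mathcal O$ at all times in $[t_0,T']$ with probability at least

$$p=\epsilon^{(\kappa+1)N}\lambda/32.$$

Run the chain in stationarity. For $1\le t\le T'$, consider the event that it is in $\mathcal O$ at time $t$ and avoids $\mathcal O$ during $[t+t_0,t+T']$. Each such event has probability at least $\pi(\mathcal O)p$, and at most $t_0$ of them can occur together. Since $\lambda\ge\epsilon^N$, the choice of $W$ gives

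$$\pi(\mathcal O)\ \le\ \frac{t_0}{pT'}\ \le\ \mathrm{poly}\cdot\epsilon^{(W\theta'/8-\kappa-3)N}\ \le\ \epsilon^N.\qquad\square$$

## 6 Synchrony, Payoff-Based Learning, Trembles and Payoff Errors

*Proof of Theorem 3.1:* Recall that $e^{-1/\tau}=\epsilon^L\le\epsilon^W$. Take $C$ large and $c$ small. Then (3) gives

$$\epsilon\le n^{-C_2},\qquad 2n\omega\le\epsilon^{W/2},\qquad \epsilon^2\omega/2\ge2^{-\ell/2}.$$

For (a)–(c), Lemma 2.1 now supplies every hypothesis of Theorem 5.1 except (A2), which we check case by case.

(a) At $y_j^0$, each plunger is indifferent between its two actions. Given at least two revisions, exactly the two plungers revise with probability at least $n^{-2}$. Both then choose 1 with probability $1/4$.

(b) Start at $y_j^1$ and consider the following block of periods.

1. Player $B_N$ alone experiments, playing $w_N^{jM+1}$. This violates (B4), so the terms involving $p_2$ sum to $W+1$.
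2. Player $B_N$ returns to blank, which has probability at least $1/2$. Player $p_2$ alone experiments, playing 1. The terms involving $p_2$ now sum to 2.
3. Nobody experiments. Player $p_2$ has observed an improvement, and keeps the new action with probability at least $1/2$.

The block ends at $y_j^2$. Given that a block begins, this one has probability at least a constant times $\omega/n$. Since $\alpha\le2n\omega$, (A2) follows.

(c) Here $P^1(y_j^1,y_j^2)=1/(2n)$.

(d) Let $g$ be the indicator that $p_1=p_2=1$, $S_1$ is non-blank, $A_N$ has tag foot and $B_N$ is blank. When the four players other than $p_2$ meet these conditions, the odds that $p_2$ chooses 1 rise from $\epsilon^2$ to $\epsilon^2e^{\omega/\tau}$. Nothing else changes.

So $P=(1-\alpha)P^0+\alpha P^1$, where $P^1$ agrees with $P^0$ except that $p_2$ always chooses 1 in this situation, and

$$\alpha=\frac{\epsilon^2(e^{\omega/\tau}-1)}{1+\epsilon^2e^{\omega/\tau}}\in[\epsilon^2\omega/2,\ \omega].$$

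This $P^1$ changes at most one action and has $P^1(y_j^1,y_j^2)=1/n$. So (A1) and (A2) hold.

In each case, play lies in $\mathcal O$ for a long-run fraction at most $\epsilon^N+n\omega\le1/n$ of all periods. Outside $\mathcal O$, Lemma 4.4(i) gives

$$\phi(a)\ \le\ \max\phi-(\theta N-1)/L\ \le\ \max\phi-cn$$

for a small enough constant $c$. □

## 7 Conclusion

Stochastic stability does not distinguish log-linear learning from its synchronous and payoff-based variants with $\omega=e^{-m/\tau}$ and $m>2$. Their worst-case performance in large populations differs sharply. On bounded-degree games, log-linear learning loses $O(\tau)$ per player, while for every fixed $m\ge1$ the variants can lose a constant per player at arbitrarily small temperatures.

A guarantee that is uniform in the population size therefore needs more than these schedules provide. One can restrict the class of games. One can also prevent interacting players from revising together, as in the conflict-free revision processes of [13] and the priority scheme of [9].

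Two questions remain open. The first is whether $\exp(-n^c)$ in (3) can be replaced by $\exp(-cn)$, which would match Proposition 3.1. The second is whether the loss persists for arbitrarily small $\omega$ at a fixed small temperature. Our proof needs $\tau=O(1/\log n)$, and so it reaches only rates down to doubly exponentially small in $1/\tau$.

## References

[1] C. Alós-Ferrer and N. Netzer. The logit-response dynamics. *Games and Economic Behavior*, 68:413–427, 2010.

[2] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 36:889–974, 2006.

[3] C. H. Bennett. The thermodynamics of computation: a review. *International Journal of Theoretical Physics*, 21:905–940, 1982.

[4] L. Blume. The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 5:387–424, 1993.

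[5] P. N. Brown, H. P. Borowski, and J. R. Marden. Are multiagent systems resilient to communication failures? arXiv:1710.08500, 2017.

[6] O. Candogan, A. Ozdaglar, and P. A. Parrilo. Dynamics in near-potential games. *Games and Economic Behavior*, 82:66–90, 2013.

[7] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[8] S. Hirahara and N. Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. In *Symposium on Theory of Computing*, 2024. arXiv:2401.00474.

[9] A. Koochakzadeh and Y. Yazıcıoğlu. Priority based synchronization for faster learning in games. arXiv:2209.02617, 2022.

[10] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[11] A. Maddux, R. Ouhamma, and M. Kamgarpour. Finite-time convergence to an ε-efficient Nash equilibrium in potential games. arXiv:2405.15497, 2024.

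[12] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182:307–325, 2015.

[13] J. R. Marden and J. S. Shamma. Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, 75:788–808, 2012.

[14] J. A. Owen and J. M. Horowitz. Size limits the sensitivity of kinetic schemes. *Nature Communications*, 14:1280, 2023.

[15] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[16] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361:57–265, 2002.

[17] W. H. Sandholm. Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. *Theoretical Economics*, 5:1–26, 2010.

[18] V. Shah and J. R. Marden. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548, 2026.

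[19] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.

[20] H. P. Young. The evolution of conventions. *Econometrica*, 61:57–84, 1993.
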